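\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{The maximal marginal error in quadratically regularized optimal transport: a sharp rate for dual gradient descent and an instability of Nesterov's method}
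\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study the four inexpensive dual methods which Lorenz and Mahler proposed for quadratically regularized optimal transport, and we measure their progress by the largest violation of the marginal constraints. Let the cost and the marginal densities be bounded, let $\gamma$ be the regularization parameter, and let $D$ be the distance in the maximum norm from the initial potentials to a bounded dual solution.
  We prove that $k$ steps of dual gradient descent with stepsize $\gamma/2$ leave a violation of at most $CD\sqrt{\log k}/(\gamma k)$, and that this order is attained. The constant $C$ is absolute. The upper bound holds on every mesh, for the continuous problem, and for every Young's function $\Phi$ such that $\Phi(t)-t^2/2$ is convex. The cyclic projection method and the fixed point method produce identical plans and obey the same upper bound with $(\log k)^{3/2}$ in place of $\sqrt{\log k}$. For Nesterov's method there is no mesh-independent bound of this kind with any algebraic rate: for infinitely many $k$ we construct a discrete problem on which its violation in step $k$ is at least of order $D/(\gamma\log^6k)$.
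\end{abstract}

\section{Introduction}

Let $(\Omega_1,m_1)$ and $(\Omega_2,m_2)$ be probability spaces, for example compact sets with normalized Lebesgue measure or finite sets with uniform weights. For probability densities $\mu_i$ on $\Omega_i$, a cost $c$ on $\Omega:=\Omega_1\times\Omega_2$, a Young's function $\Phi$ and $\gamma>0$, the regularized transport problem reads
\begin{equation}\tag{P}\label{eq:P}
  \inf_{\substack{\pi\geq0,\\ \int\pi\bd m_2=\mu_1,\ \int\pi\bd m_1=\mu_2}}\ \int_\Omega \big(c\pi+\gamma\Phi(\pi)\big)\bd(m_1\otimes m_2).
\end{equation}
The main case for us is $\Phi(t)=t^2/2$, which yields sparse plans, see~\cite{blondel,lmm,nutz}. Lorenz and Mahler~\cite{lm19} analyzed \eqref{eq:P} in Orlicz spaces and proposed four cheap and parallel methods for the quadratic case: cyclic projection, dual gradient descent, a fixed point iteration and Nesterov's method. They compared them experimentally by the \emph{maximal} violation of the marginal constraints and observed strong oscillations for Nesterov's method. This error measure certifies every single source and every single target, and our aim is to find out how fast it decays.

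Denote by $D$ the distance in the maximum norm between the initial potentials and a dual solution. For gradient descent, two general arguments are available. Convexity bounds the $L^2$-norm of the violation after $k$ steps by a multiple of $D/(\gamma k)$, but passing to the maximum norm on a mesh with $N$ points costs a factor $\sqrt N$. The bound of Baillon and Bruck for averaged nonexpansive maps~\cite{bb,csv} applies directly in the maximum norm, but it only gives $D/(\gamma\sqrt k)$. Linear convergence has been shown in~\cite{gnr25,gnr26} under regularity assumptions on the cost and the marginals, with constants that depend on these data. For entropic regularization, rates of order $1/k$ for the dual gap or the $\ell^1$-violation can be found in~\cite{dgk,peyre}.

We show that, for bounded data and stepsize $\gamma/2$, the worst case of the maximal violation for dual gradient descent is of the exact order
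\[
  \frac D\gamma\,\frac{\sqrt{\log k}}{k}.
\]
Thus a violation $\delta$ is reached after $O(Q\sqrt{\log Q})$ steps, where $Q=2+D/(\gamma\delta)$, whereas the two general arguments need $O(Q\sqrt N)$ and $O(Q^2)$ steps. No continuity of the cost and no geometry of the domains is used, and the upper bound holds whenever $\Phi(t)-t^2/2$ is convex. For cyclic projection and the fixed point iteration we determine the worst case up to a factor $\log k$. Nesterov's method, which has the best guarantee for the dual objective, turns out to be the only one of the four whose maximal violation has no mesh-independent algebraic rate in terms of $D/\gamma$.

The square root has a counterpart in linear theory. Symmetric Markov semigroups are analytic on $L^p$~\cite{stein} in a sector with an angle of order $p^{-1/2}$ for large $p$~\cite{lp}, and one should think of $p\approx\log k$. These complex methods do not apply here, since the set on which the plan is positive changes along the iteration. Instead, we evaluate the dual objective at pointwise maxima of the iterates. That the pointwise maximum of a gradient flow can have less energy than the initial value was discovered by Carneiro and Svaiter~\cite{cs} for the heat flow and by Bortz, Egert and Saari~\cite{bes} for the $p$-Laplacian. We use a quantitative form of this idea, in many moving frames at once.

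Section~\ref{sec:setting} describes the iterations and the structure they share. Section~\ref{sec:upper} contains the upper bounds. In Section~\ref{sec:lower} we specialize to discrete problems with quadratic regularization and prove the lower bounds. Throughout, $C$ and $\kappa$ denote large and small positive absolute constants which may change from line to line. We make no attempt to optimize them. Inequalities between functions are meant almost everywhere.

\section{Young's Functions \& Dual Iterations}\label{sec:setting}

Let $\Phi:[0,\infty)\to(-\infty,\infty]$ be proper and lower semicontinuous, and let $\Phi(t)-t^2/2$ be convex. Then the conjugate $\Psi(s):=\sup_{t\geq0}(st-\Phi(t))$ is differentiable, and $\psi:=\Psi'$ is nondecreasing and $1$-Lipschitz.

\begin{example}
  For $\Phi(t)=t^2/2$ one has $\psi(s)=s_+$. One may add to this $\Phi$ any Young's function, the entropy $t\log t$, or a capacity constraint. Every strongly convex Young's function is covered after rescaling $\gamma$.
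\end{example}

Write $(\alpha\oplus\beta)(x,y):=\alpha(x)+\beta(y)$. The dual of \eqref{eq:P} consists in minimizing
\[
  F(\alpha,\beta):=\gamma^2\int_\Omega\Psi\Big(\frac{\alpha\oplus\beta-c}\gamma\Big)\bd(m_1\otimes m_2)-\gamma\int_{\Omega_1}\alpha\mu_1\bd m_1-\gamma\int_{\Omega_2}\beta\mu_2\bd m_2 .
\]
A pair $(\alpha,\beta)$ determines a plan and two marginal errors,
\[
  \pi:=\psi\Big(\frac{\alpha\oplus\beta-c}\gamma\Big),\qquad e_1:=\mu_1-\int_{\Omega_2}\pi\bd m_2,\qquad e_2:=\mu_2-\int_{\Omega_1}\pi\bd m_1 .
\]
The errors have the same mean $\bar e:=\int e_1\bd m_1=\int e_2\bd m_2$, and the gradient of $F$ in $L^2(m_1)\times L^2(m_2)$ is $-\gamma(e_1,e_2)$.

\begin{assumption}\label{ass}
  The function $\Phi$ is as above, the functions $c,\mu_1,\mu_2$ and the initial potentials $\alpha^0,\beta^0$ are bounded and measurable, and there is a bounded pair $(\alpha^*,\beta^*)$ with $e_1=0$ and $e_2=0$. We set
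  \[
    D:=\max\{\norm{\alpha^0-\alpha^*}_\infty,\norm{\beta^0-\beta^*}_\infty\}.
  \]
\end{assumption}

Let $e_i^k$ denote the errors of $(\alpha^k,\beta^k)$. \emph{Dual gradient descent} with parameters $\theta_1,\theta_2>0$, $\theta_1+\theta_2\leq1$, is the iteration
\begin{equation}\tag{GD}\label{eq:GD}
  \alpha^{k+1}=\alpha^k+\theta_1\gamma e_1^k,\qquad \beta^{k+1}=\beta^k+\theta_2\gamma e_2^k,
\end{equation}
and the \emph{fixed point iteration} is
\begin{equation}\tag{FP}\label{eq:FP}
  \alpha^{k+1}=\alpha^k+\gamma\big(e_1^k-\tfrac12\bar e^k\big),\qquad \beta^{k+1}=\beta^k+\gamma\big(e_2^k-\tfrac12\bar e^k\big).
\end{equation}
Nesterov's method will be recalled in Section~\ref{sec:nesterov}.

\begin{remark}\label{rem:discrete}
  Let $\Omega_1$ and $\Omega_2$ consist of $N$ and $M$ points with uniform weights and let $\Phi(t)=t^2/2$. The matrix called $\pi$ in~\cite[Section~4]{lm19} is our density divided by $MN$, and the parameter called $\gamma$ there is our $MN\gamma$. Algorithm~2 of~\cite{lm19} is \eqref{eq:GD} with $\theta_1=M/(M+N)$ and $\theta_2=N/(M+N)$, and Algorithm~3 is \eqref{eq:FP}.

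  The cyclic projection method, Algorithm~1 of~\cite{lm19}, uses the slack variable $s_+-s$ with $s=\alpha^k\oplus\beta^k-c$. Eliminating it gives $\alpha^{k+1}=\alpha^k+\gamma e_1^k$ and $\beta^{k+1}=\beta^k+\gamma(e_2^k-\bar e^k)$. This changes $\alpha\oplus\beta$ by the same amount as \eqref{eq:FP}. Hence, for equal initial values, the two methods produce the same plans and errors, and we need not distinguish them.
\end{remark}

The following definition isolates the structure on which our proof rests.

\begin{definition}
  Let $(X,m)$ be a probability space.
  \begin{enumerate}
    \item An \emph{averaging operator} is a map of the form
    \[
      Pf(x)=f(x)+\int_X\sigma(x,y)\big(f(y)-f(x)\big)\bd m(y),
    \]
    where $\sigma$ is measurable and symmetric, $0\leq\sigma\leq2$, and $\int\sigma(x,y)\bd m(y)\leq1$.
    \item A map $T:L^\infty(m)\to L^\infty(m)$ is \emph{admissible} if $T=\id-\nabla E$ for a convex, continuously differentiable function $E$ on $L^2(m)$, and if for all $u,v\in L^\infty(m)$ there is an averaging operator $P$ with $Tu-Tv=P(u-v)$.
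  \end{enumerate}
\end{definition}

Averaging operators preserve positivity, constants and integrals, and they satisfy
\begin{equation}\label{eq:avg}
  Pf\leq\max\{f,a\}+2\int_X(f-a)_+\bd m\qquad\text{for all }a\in\RR .
\end{equation}
An admissible map therefore preserves order, commutes with the addition of constants and is nonexpansive in $L^\infty$. If $T$ is admissible, then so is $u\mapsto T(\omega u)/\omega$ for every real $\omega\neq0$.

From now on, $X$ is the disjoint union of $\Omega_1$ and $\Omega_2$, and we encode $(\alpha,\beta)$ by the function $u=(\alpha,-\beta)$ on $X$. The iterates and the solution become $u_k$ and $u^*$, and we put $r_k:=u_{k+1}-u_k$.

\begin{lemma}\label{lem:admissible}
  For $\theta_1,\theta_2\in(0,1]$ the map $Tu:=u+\gamma(\theta_1e_1,-\theta_2e_2)$ is admissible with respect to $m:=(\theta_2m_1+\theta_1m_2)/(\theta_1+\theta_2)$, and $\nabla E$ is $(\theta_1+\theta_2)$-Lipschitz on $L^2(m)$.
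\end{lemma}
\begin{proof}
  Take $E:=\theta_1\theta_2F/(\theta_1+\theta_2)$. Let $u,v$ have the plans $\pi_u,\pi_v$ and let $f:=u-v$. The properties of $\psi$ give
  \[
    \gamma(\pi_u-\pi_v)(x,y)=q(x,y)\big(f(x)-f(y)\big),\qquad x\in\Omega_1,\ y\in\Omega_2,
  \]
  with a measurable $0\leq q\leq1$. Set $\sigma(x,y)=\sigma(y,x):=(\theta_1+\theta_2)q(x,y)$ for such pairs and $\sigma:=0$ for all others. Then $Tu-Tv=Pf$, and $\int\sigma(x,y)\bd m(y)\leq\theta_i$ for $x\in\Omega_i$. The operator $\id-P$ is symmetric and positive semidefinite, and its norm on $L^2(m)$ is at most $\theta_1+\theta_2$ because $(a-b)^2\leq(\theta_1+\theta_2)(a^2/\theta_1+b^2/\theta_2)$.
\end{proof}

So \eqref{eq:GD} reads $u_{k+1}=Tu_k$. For \eqref{eq:FP} we use the map $T$ and the measure $m$ that belong to $\theta_1=\theta_2=1$, and obtain $u_{k+1}=Tu_k+\zeta_k$ with $\zeta_k=\frac12\gamma\bar e^k(-1,1)$. The Hilbert space theory provides the following starting point.

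\begin{lemma}\label{lem:hilbert}
  Let Assumption~\ref{ass} hold and let $k\geq0$.
  \begin{enumerate}
    \item The iterates of \eqref{eq:GD} satisfy
    \[
      \norm{u_k-u^*}_\infty\leq D,\qquad\norm{r_k}_2\leq\frac{3D}{k+1},\qquad\sum_{j\geq k}\norm{r_{j+1}-r_j}_2^2\leq\norm{r_k}_2^2 .
    \]
    \item The iterates of \eqref{eq:FP} satisfy
    \[
      \norm{u_k-u^*}_\infty\leq D\big(4+3\log(k+1)\big),\qquad\norm{r_k}_2\leq\frac{9D}{k+1},\qquad\norm{\zeta_k}_\infty\leq\frac{3D}{k+1}.
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $G$ be a convex function on a Hilbert space with $1$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$. For $x_{k+1}=x_k+d_k$, $d_k=-\nabla G(x_k)$, one has the standard estimates
  \[
    G(x_l)-\min G\leq\frac{R^2}{2l},\qquad G(x_k)-G(x_{k+1})\geq\tfrac12\norm{d_k}^2,\qquad\norm{d_{k+1}}^2+\norm{d_{k+1}-d_k}^2\leq\norm{d_k}^2,
  \]
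  see~\cite{bc,bt}; the last one expresses that $\id-\nabla G$ is firmly nonexpansive. Summing the second over $l\leq k<2l$ yields $\norm{d_{2l-1}}\leq R/l$. As $\norm{d_0}\leq R$, we get $\norm{d_k}\leq3R/(k+1)$ for all $k$. The choice $G=E$, together with $Tu^*=u^*$ and nonexpansiveness in $L^\infty$, proves the first part.

  For the second part, regard $F$ as a function of $\alpha\oplus\beta$ on the closed subspace of such sums in $L^2(m_1\otimes m_2)$. Its gradient is the orthogonal projection of $\gamma(\pi-\mu_1\otimes\mu_2)$ onto this subspace. It is $1$-Lipschitz and equals $-\gamma(e_1\oplus e_2-\bar e)$. Hence \eqref{eq:FP} is the above gradient method with $R=2D$. Integrating $e_1\oplus e_2-\bar e$ over one variable gives $e_1$ or $e_2$, so that $\gamma|\bar e^k|\leq\gamma\norm{e_i^k}_{L^2(m_i)}\leq6D/(k+1)$. This bounds $\zeta_k$ and $r_k$. Finally, $\norm{u_{k+1}-u^*}_\infty\leq\norm{u_k-u^*}_\infty+\norm{\zeta_k}_\infty$.
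\end{proof}

\section{Convergence in the Maximum Norm}\label{sec:upper}

This section is devoted to our main result.

\begin{theorem}[Maximal marginal error]\label{thm:main}
  There is an absolute constant $C$ such that, under Assumption~\ref{ass}, the following holds for all $k\geq2$ and $i=1,2$.
  \begin{enumerate}
    \item Dual gradient descent \eqref{eq:GD} satisfies
    \[
      \norm{e_i^k}_\infty\leq C\,\frac{D}{\theta_i\gamma}\,\frac{\sqrt{\log k}}k .
    \]
    \item The fixed point iteration \eqref{eq:FP}, and hence the cyclic projection method, satisfies
    \[
      \norm{e_i^k}_\infty\leq C\,\frac{D}{\gamma}\,\frac{(\log k)^{3/2}}k .
    \]
  \end{enumerate}
\end{theorem}

\begin{example}\label{ex:data}
  Let $\Omega_1,\Omega_2$ be Polish spaces, $c$ bounded, $\Phi(t)=t^2/2$ and $\mu_1=\mu_2=1$, i.e.\ the reference measure is the product of the marginals. By~\cite[Theorem~2.2 and Lemma~2.5]{nutz} there is a dual solution whose two components have oscillation at most $2\norm c_\infty$. Since the plan has mean one, $|\alpha^*\oplus\beta^*|\leq5\norm c_\infty+\gamma$. After shifting $\alpha^*$ and $\beta^*$ so that their suprema agree, we obtain $D\leq5\norm c_\infty+\gamma$ for $\alpha^0=0$, $\beta^0=0$.
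\end{example}

\begin{remark}
  The proof uses only that $\psi$ is nondecreasing and $1$-Lipschitz. Moreover, \eqref{eq:GD} evaluates $\psi$ only on the interval $|s|\leq(\norm{\alpha^*\oplus\beta^*-c}_\infty+2D)/\gamma$. If $\psi$ is merely $\ell$-Lipschitz there, one can extend it by constants and rescale $\gamma$. The first part of Theorem~\ref{thm:main} then holds for $\theta_1+\theta_2\leq1/\ell$. This covers $\Phi(t)=t^p/p$ with $1<p<2$ and $\Phi(t)=t\log t$.
\end{remark}

We prove the theorem for perturbed orbits of an arbitrary admissible map, scaled so that the increments have $L^2$-norm at most one. The following assumption is in force up to and including Proposition~\ref{prop:abstract}.

\begin{assumption}\label{ass:orbit}
  The map $T$ is admissible, the integer $n$ exceeds a sufficiently large absolute constant, $L:=\log n$, $K:=4n+1$ and $\eps\in[0,1]$. The functions $u_0,\dots,u_K\in L^\infty(m)$ and their increments $r_j=u_{j+1}-u_j$ satisfy
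  \[
    \norm{u_{j+1}-Tu_j}_\infty\leq\eps/2,\qquad\norm{r_j}_2\leq1\qquad(0\leq j<K).
  \]
\end{assumption}

\begin{definition}
  The \emph{overshoot} after time $k$ at speed $\lambda\in\RR$ is the function
  \[
    W_k^\lambda:=\max_{k\leq j\leq K}\big(u_j-u_k-\lambda(j-k)\big),
  \]
  where the maximum is taken pointwise on $X$.
\end{definition}

The overshoot is nonnegative, and it is convex and nonincreasing in $\lambda$. For $k<K$ it obeys the Lindley recursion
\begin{equation}\label{eq:lindley}
  W_k^\lambda=\big(r_k-\lambda+W_{k+1}^\lambda\big)_+ .
\end{equation}
The proof has three parts.
\begin{enumerate}
  \item We derive an energy inequality for the running maximum of the iterates.
  \item We deduce that a bound $H$ for the overshoot improves to $H/4$ after $O(H/\eta)$ steps if the speed is raised by $O(\sqrt L\,\eta)$.
  \item We repeat this with summable $\eta$ until the overshoot is polylogarithmic in $n$, and then pass to the increments.
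\end{enumerate}

\subsection{Estimates for Running Maxima}

\begin{lemma}\label{lem:record}
  Let $k<K$, $\lambda\in\RR$ and $s\geq0$. Define
  \[
    w_j:=\max\Big\{u_k+s,\ \max_{k\leq i\leq j}\big(u_i-\lambda(i-k)\big)\Big\},\qquad\delta_j:=w_{j+1}-w_j,\qquad Q_s:=\sum_{j=k}^{K-1}\delta_j^2 .
  \]
  Then $\delta_j\geq0$, $\sum_j\delta_j=(W_k^\lambda-s)_+$ and
  \begin{equation}\label{eq:record}
    \frac12\int_XQ_s\bd m\leq\int_X(r_k-\lambda+\eps)(W_k^\lambda-s)_+\bd m .
  \end{equation}
\end{lemma}
\begin{proof}
  The first two claims are immediate, as $w_k=u_k+s$. Since $T$ preserves order and commutes with constants,
  \[
    Tw_j\geq Tu_j-\lambda(j-k)\geq\big(u_{j+1}-\lambda(j+1-k)\big)+\lambda-\eps/2 .
  \]
  Where $\delta_j>0$, the term in parentheses equals $w_{j+1}$, so that $Tw_j-w_j\geq\delta_j+\lambda-\eps/2$ there. Using $T(w_j+t\delta_j)\geq Tw_j$ for $t\geq0$, we find
  \[
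    E(w_j)-E(w_{j+1})=\int_0^1\scp{T(w_j+t\delta_j)-w_j-t\delta_j}{\delta_j}\bd t\geq\tfrac12\norm{\delta_j}_2^2+(\lambda-\eps/2)\int_X\delta_j\bd m .
  \]
  On the other hand, convexity of $E$ and $Tw_k-w_k=Tu_k-u_k\leq r_k+\eps/2$ give
  \[
    E(w_k)-E(w_K)\leq\scp{r_k+\eps/2}{w_K-w_k}.
  \]
  Summing the first estimate over $j$ and comparing with the second proves \eqref{eq:record}.
\end{proof}

The next two lemmas turn integral bounds into pointwise ones. Both use that a point can only slowly get ahead of all but a small part of $X$.

\begin{lemma}\label{lem:persist}
  Let $t\geq1$ and $k\geq0$ be integers, let $a\in\RR$, and put $g_j:=\big(u_{j+t}-u_j-a-\eps(j-k)\big)_+$. Then
  \[
    g_{j+1}\leq g_j+2\int_Xg_k\bd m\qquad(k\leq j<K-t).
  \]
\end{lemma}
\begin{proof}
  There is an averaging operator $P_j$ with $u_{j+t+1}-u_{j+1}\leq P_j(u_{j+t}-u_j)+\eps$. It follows that $g_{j+1}\leq P_jg_j$. In particular, $\int g_j\bd m$ is nonincreasing, and the claim follows from \eqref{eq:avg} at the level $0$.
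\end{proof}

\begin{lemma}\label{lem:speed}
  Let $\Lambda,k_0\geq0$ and $H\geq1$ be real numbers with $W_j^\Lambda\leq H$ for all $j\geq k_0$. Then $r_j\leq\Lambda+4H^{1/3}$ for $k_0+H^{2/3}\leq j<K$.
\end{lemma}
\begin{proof}
  Put $a:=H^{1/3}$, $\rho_j:=Tu_j-u_j$ and $\zeta_j:=r_j-\rho_j$, so that $|\zeta_j|\leq1/2$. We have $\rho_{j+1}=P_jr_j-\zeta_j$ with an averaging operator $P_j$. By \eqref{eq:avg} and $(t-a)_+\leq t^2/(4a)$, the functions $g_j:=\max\{\rho_j,a+1/2\}$ satisfy $g_{j+1}\leq g_j+1/(2a)$.

  Let $i:=\lfloor a^2\rfloor$. At a point with $r_j>\Lambda+4a$ we get $g_l>\Lambda+3a$ for $j-i\leq l\leq j$. Hence $\rho_l=g_l$ and $r_l>\Lambda+2a$ for these $l$. Summation gives $W_{j-i}^\Lambda>2a(i+1)>H$, which is excluded since $j-i\geq k_0$.
\end{proof}

\subsection{Reduction of the Overshoot}

The following lemma is the source of the square root. We fix $C_0:=10^7$ and $I:=\lceil\sqrt L\rceil$.

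\begin{lemma}\label{lem:reduce}
  Let $\Lambda,k_0\geq0$ and $H,V,\eta>0$ be real numbers and set $\Lambda':=\Lambda+2I\eta$. Suppose that $W_j^\Lambda\leq H$ and $|r_j|\leq V$ for all $j\geq k_0$, and that
  \begin{equation}\label{eq:conditions}
    \Lambda'\leq V,\qquad\eta\geq C_0\Big(\eps+\frac{LV^2}H\Big).
  \end{equation}
  Then $W_j^{\Lambda'}\leq H/4$ for all $j\geq k_0+C_0H/\eta$.
\end{lemma}
\begin{proof}
  Put $p:=40L/H$. From $\eta\leq V/2$ and \eqref{eq:conditions} we get $LV/H\leq1/(2C_0)$, and hence $2pV\leq1$, $p\eta\leq1$ and $H/\eta\geq1$. For $k\geq k_0$ and $\lambda\geq\Lambda$ define
  \[
    Z_k(\lambda):=\int_X\ee^{pW_k^\lambda}\bd m,\qquad Y_k(\lambda):=\int_X\big(\ee^{pW_k^\lambda}-pW_k^\lambda\big)\bd m,\qquad G_k:=\log Z_k .
  \]
  Then $\max\{1,Z_k/2\}\leq Y_k\leq Z_k$. The function $G_k$ is nonincreasing, it takes values in $[0,40L]$, and it is convex by H\"older's inequality. Call $k$ \emph{good} if $G_k(\Lambda')\leq4$ and \emph{bad} otherwise. In the first three steps, $k\in[k_0,K-1]$ is bad and $\lambda\in[\Lambda+\eta,\Lambda']$. We abbreviate $W:=W_k^\lambda$, $Z:=Z_k(\lambda)\geq\ee^4$ and
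  \[
    B:=W_k^{\lambda-\eta}-2W_k^\lambda+W_k^{\lambda+\eta}\geq0,\qquad b(\lambda):=G_k(\lambda-\eta)-2G_k(\lambda)+G_k(\lambda+\eta)\geq0 .
  \]

  \emph{Step 1: The second difference $B$ bounds the time spent near the maximum.} Fix a point of $X$ and $0\leq s<W$. If $\delta_j>0$ in Lemma~\ref{lem:record}, then $t=j+1-k$ satisfies $u_{k+t}-u_k-\lambda t>s$. For the smallest such $t_1$ and the largest such $t_2$ we have
  \[
    W_k^{\lambda-\eta}\geq s+\eta t_2,\qquad W_k^{\lambda+\eta}\geq s-\eta t_1 .
  \]
  Therefore at most $1+(B+2(W-s))/\eta$ of the $\delta_j$ are nonzero. If $pW\geq2$ and $W-2/p\leq s\leq W-1/p$, this number is at most $(5+pB)/(p\eta)$, while $\sum_j\delta_j\geq1/p$. The Cauchy--Schwarz inequality gives $Q_s\geq\eta/(p(5+pB))$ for these $s$, and thus
  \begin{equation}\label{eq:pointwise}
    \int_0^\infty p^2\ee^{ps}Q_s\bd s\geq\frac{\eta\,\ee^{pW-2}}{5+pB}\qquad\text{on }\{pW\geq2\}.
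  \end{equation}
  Consider the probability measure $\hat m:=Z^{-1}\ee^{pW}m$. It gives mass at least $1-\ee^{-2}\geq1/2$ to $\{pW\geq2\}$. Jensen's inequality yields
  \[
    \int_Xp\big(W_k^{\lambda\pm\eta}-W\big)\bd\hat m\leq G_k(\lambda\pm\eta)-G_k(\lambda),
  \]
  so that $\int pB\bd\hat m\leq b(\lambda)$. By Cauchy--Schwarz, $\int_{\{pW\geq2\}}(5+pB)^{-1}\bd\hat m\geq1/(4(5+b(\lambda)))$. Since $8\ee^2<60$, integration of \eqref{eq:pointwise} leads to
  \begin{equation}\label{eq:gain}
    \frac12\int_X\int_0^\infty p^2\ee^{ps}Q_s\bd s\bd m\geq\frac{\eta Z}{60(5+b(\lambda))}.
  \end{equation}

  \emph{Step 2: Decay at one speed.} Integrate \eqref{eq:record} against $p^2\ee^{ps}\bd s$ and add $p$ times \eqref{eq:record} for $s=0$. As $pW+\int_0^W(W-s)p^2\ee^{ps}\bd s=\ee^{pW}-1$, we obtain from \eqref{eq:gain}
  \[
    \frac{\eta Z}{60(5+b(\lambda))}\leq\int_X(r_k-\lambda+\eps)(\ee^{pW}-1)\bd m\leq\int_X\big(W-W_{k+1}^\lambda\big)(\ee^{pW}-1)\bd m+\eps Z .
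  \]
  Here we used that $r_k-\lambda=W-W_{k+1}^\lambda$ on $\{W>0\}$ by \eqref{eq:lindley}. The same recursion shows $|W-W_{k+1}^\lambda|\leq|r_k-\lambda|\leq2V$. Since $2pV\leq1$, Taylor's formula for $x\mapsto\ee^x-x$ gives
  \[
    Y_k(\lambda)-Y_{k+1}(\lambda)\geq p\int_X\big(W-W_{k+1}^\lambda\big)(\ee^{pW}-1)\bd m-6p^2V^2Z .
  \]
  We combine these estimates, divide by $Y_k(\lambda)\in[Z/2,Z]$ and use $-\log x\geq1-x$. The result is
  \begin{equation}\label{eq:decay}
    \log Y_k(\lambda)-\log Y_{k+1}(\lambda)\geq p\Big(\frac\eta{60(5+b(\lambda))}-2\eps-12pV^2\Big).
  \end{equation}

  \emph{Step 3: Averaging over the speeds.} Let $\lambda_i:=\Lambda+i\eta$. The second differences telescope, and since $G_k$ is convex and nonincreasing with values in $[0,40L]$,
  \[
    \sum_{i=I+1}^{2I}b(\lambda_i)\leq G_k(\lambda_I)-G_k(\lambda_{I+1})\leq\frac{40L}{I+1}\leq40I .
  \]
  So the mean of $1/(5+b(\lambda_i))$ over these $I$ indices is at least $1/45$. By \eqref{eq:decay} and \eqref{eq:conditions}, the mean of $\log Y_k(\lambda_i)$ drops from $k$ to $k+1$ by at least
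  \[
    p\Big(\frac\eta{2700}-2\eps-480\frac{LV^2}H\Big)\geq\frac{p\eta}{5400}.
  \]
  This mean always lies in $[0,pH]$. Consequently, any $h:=\lfloor5400H/\eta\rfloor+1$ consecutive integers in $[k_0,K-1]$ contain a good one.

  \emph{Step 4: The pointwise bound.} Let $l\geq k_0+C_0H/\eta$ and suppose that $W_l^{\Lambda'}>H/4$ on a set of positive measure. Then there is $1\leq t\leq K-l$ such that the functions $d_j:=u_{j+t}-u_j-\Lambda't$ satisfy $d_l>H/4$ on a set $U$ of positive measure. From $W_l^\Lambda\leq H$ we infer $t\leq H/\eta$. As $8t+h\leq5409H/\eta$, Step~3 provides a good $k\geq k_0$ with $l-8t-h\leq k<l-8t$, and $\eps(l-k)\leq H/16$.

  Apply Lemma~\ref{lem:persist} to $g_j=(d_j-H/16-\eps(j-k))_+$. Because $k$ is good and $n$ is large,
  \[
    2K\int_Xg_k\bd m\leq2K\int_X\big(W_k^{\Lambda'}-H/16\big)_+\bd m\leq\frac{2K}p\,\ee^{4-pH/16}=\frac{\ee^4KH}{20Ln^{5/2}}\leq\frac H{16}.
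  \]
  On $U$ we have $g_l>H/8$. Hence $g_j>H/16$, and so $d_j>H/8$, on $U$ for all $k\leq j\leq l$. Adding these inequalities for $j=l,l-t,\dots,l-8t$ gives $W_{l-8t}^\Lambda\geq W_{l-8t}^{\Lambda'}>H$ on $U$, a contradiction.
\end{proof}

\subsection{Proof of the Convergence Result}

\begin{proposition}\label{prop:abstract}
  Let Assumption~\ref{ass:orbit} hold.
  \begin{enumerate}
    \item If $\eps=0$, $\norm{u_j-u_i}_\infty\leq n$ for all $i,j$, and $\sum_{j=0}^{K-2}\norm{r_{j+1}-r_j}_2^2\leq1$, then $\norm{r_{4n}}_\infty\leq C\sqrt L$.
    \item If $\eps=1$ and $\norm{u_j-u_i}_\infty\leq nL$ for all $i,j$, then $\norm{r_{4n}}_\infty\leq CL^{3/2}$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Let $A:=1$ in the first case and $A:=L$ in the second, so that $\eps\leq A/L$. With an absolute constant $C_1\geq1$ to be chosen, set
  \[
    H_i:=4^{-i}An,\qquad\eta_i:=2C_0A\big(2^{-i}+L^{-1}\big),\qquad\Lambda_i:=2I\sum_{l=0}^{i-1}\eta_l,\qquad H_*:=C_1L^6/A^2 .
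  \]
  Let $J$ be the first index with $H_J\leq H_*$. For large $n$ we have $J\leq L$, and hence $\Lambda:=\Lambda_J\leq24C_0A\sqrt L$. For $i<J$ the numbers $V_i:=\Lambda+4H_i^{1/3}$ satisfy
  \[
    \frac LA\cdot\frac{LV_i^2}{H_i}\leq C\Big(\frac{AL^3}{H_*}+\frac{L^2}{AH_*^{1/3}}\Big)\leq C\big(C_1^{-1}+C_1^{-1/3}\big)
  \]
  with $C$ independent of $C_1$. We fix $C_1$ so that the right-hand side is at most one. Then \eqref{eq:conditions} holds for $\Lambda_i,H_i,V_i,\eta_i$.

  The sequence $(-u_j)$ satisfies the same assumptions as $(u_j)$, and we treat both at once. Their overshoots at speed $\Lambda_0=0$ are at most $H_0$. Suppose that $i<J$ and that their overshoots at speed $\Lambda_i$ are at most $H_i$ from some time on. By Lemma~\ref{lem:speed}, $|r_j|\leq V_i$ holds after a further time $H_i^{2/3}$. By Lemma~\ref{lem:reduce}, after another $C_0H_i/\eta_i\leq2^{-i-1}n$ steps both overshoots at speed $\Lambda_{i+1}$ are at most $H_{i+1}$. The total time is at most $2(nL)^{2/3}+n\leq2n$. Thus both sequences satisfy
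  \begin{equation}\label{eq:final}
    W_j^\Lambda\leq H_*\qquad(j\geq2n).
  \end{equation}
  In the second case, Lemma~\ref{lem:speed} now gives $|r_{4n}|\leq\Lambda+4H_*^{1/3}\leq CL^{3/2}$.

  In the first case, let $h:=\lceil H_*\rceil$, so that $8h^4\leq n$ for large $n$. The interval $[2n,3n)$ contains at least $n/(2h)$ disjoint blocks of $h$ consecutive integers. One of them, starting at $k$ say, has $\sum_{j=k}^{k+h-1}\norm{r_{j+1}-r_j}_2^2\leq2h/n$. The mean $v:=(u_{k+h}-u_k)/h$ then satisfies $\norm{r_k-v}_2\leq h\sqrt{2/n}\leq1/(2h)$, and $v\leq\Lambda+1$ by \eqref{eq:final}. Hence $g_j:=(r_j-\Lambda-1)_+$ has $\int g_k\bd m\leq1/(2h)$, and Lemma~\ref{lem:persist} with $t=1$ shows $g_{j+1}\leq g_j+1/h$ for $j\geq k$. At a point with $r_{4n}>\Lambda+3$ this would force $r_j>\Lambda+2$ for $4n-h\leq j\leq4n$, in contradiction to \eqref{eq:final}. The same argument applies to $(-u_j)$, and so $|r_{4n}|\leq\Lambda+3\leq C\sqrt L$.
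\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We have $\gamma(\theta_1e_1^k,-\theta_2e_2^k)=r_k$ for \eqref{eq:GD} and $\gamma(e_1^k,-e_2^k)=r_k-\zeta_k$ for \eqref{eq:FP}. If $D=0$, or if $k$ is below an absolute constant, the claims follow from the $L^\infty$-bounds of Lemma~\ref{lem:hilbert}. Otherwise let $n:=\lfloor k/5\rfloor$ and $\omega:=20D/n$, and consider the functions
  \[
    u_{k-4n+j}/\omega,\qquad j=0,\dots,4n+1,
  \]
  together with the admissible map $u\mapsto T(\omega u)/\omega$. Since $k-4n\geq n$, Lemma~\ref{lem:hilbert} shows that the first part of Proposition~\ref{prop:abstract} applies to \eqref{eq:GD} and the second to \eqref{eq:FP}. We obtain $\norm{r_k}_\infty\leq C\omega\sqrt{\log n}$ and $\norm{r_k}_\infty\leq C\omega(\log n)^{3/2}$, respectively. As $\norm{\zeta_k}_\infty\leq\omega$, the theorem follows.
\end{proof}

\section{Lower Bounds for Quadratic Regularization}\label{sec:lower}

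In this section $\Phi(t)=t^2/2$, both $\Omega_1$ and $\Omega_2$ consist of $N$ points with uniform weights, and the gradient steps use $\theta_1=\theta_2=1/2$. By Remark~\ref{rem:discrete}, this is the stepsize proposed in~\cite{lm19}.

Our examples come from bipartite graphs with vertex classes $\Omega_1$ and $\Omega_2$. Given such a graph and $R>0$, put $c:=-R$ on the edges and $c:=R$ on all other pairs. Let $\gamma$ be $R/N^2$ times the number of edges, and let $\mu_1,\mu_2$ be the marginals of the probability density $(-c)_+/\gamma$. Then $u^*=0$ is a dual solution. With the graph Laplacian $\Delta u(x):=\sum_{y\sim x}(u(x)-u(y))$ we have
\begin{equation}\label{eq:linear}
  \gamma(e_1,-e_2)=-\tfrac1N\Delta u\qquad\text{whenever }\norm u_\infty\leq R/2 .
\end{equation}

\subsection{Lower Bound for the Methods without Momentum}

\begin{theorem}\label{thm:cube}
  For each of \eqref{eq:GD} and \eqref{eq:FP} and every sufficiently large $k$, there is a discrete problem with $\mu_1=\mu_2=1$, $\norm c_\infty\leq8$ and $\gamma\leq1$ such that $\alpha^0=0$, $\beta^0=0$ gives $D\leq2$ and
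  \[
    \norm{e_1^k}_\infty\geq\frac\kappa\gamma\,\frac{\sqrt{\log k}}k .
  \]
\end{theorem}
\begin{proof}
  Choose $d$ with $2^d\leq k<2^{d+1}$. Take the cube $\{-1,1\}^d$, let $\Omega_1$ consist of the vertices with $x_1\cdots x_d=1$, and let $R:=4$. Then $N=2^{d-1}$, $\mu_i=1$ and $\gamma=4d/N$. A product of $l$ distinct coordinates is an eigenfunction of $\Delta$ with eigenvalue $2l$. With $a:=\sqrt{1-1/d}$ and $b:=1/\sqrt d$ define
  \[
    f(x):=\prod_{j=1}^d(a+\ii bx_j)-(\ii b)^dx_1\cdots x_d ,
  \]
  and let $u_0$ be the real or the imaginary part of $f$. Then $\norm{u_0}_\infty\leq2$, and $u_0$ is orthogonal to $x_1\cdots x_d$. For every function with these two properties, \eqref{eq:linear} holds and $\bar e=0$. Both properties are preserved by $\id-\tau\Delta$ for $0\leq\tau\leq1/d$. By induction,
  \[
    u_k=(\id-\tau\Delta)^ku_0,
  \]
  where $\tau=1/(2N)$ for \eqref{eq:GD} and $\tau=1/N$ for \eqref{eq:FP}. In both cases $t:=\tau k\in[1,4)$.

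  We use $|(1-2\tau l)^k-\ee^{-2tl}|\leq1/k$ and $(a+b)^d\leq\ee^{\sqrt d}$. With $z:=\ii b\ee^{-2t}$, evaluation at the vertex $\ones\in\Omega_1$ gives
  \[
    \big(\Delta(\id-\tau\Delta)^kf\big)(\ones)=\sum_{l=0}^{d-1}\binom dla^{d-l}(\ii b)^l\,2l\,(1-2\tau l)^k=2dz(a+z)^{d-1}+o(1)
  \]
  as $k\to\infty$. The main term has modulus at least $2\ee^{-8}\sqrt d\,a^{d-1}\geq2\ee^{-9}\sqrt d$. Hence $|\Delta u_k(\ones)|\geq\kappa\sqrt d$ for one of the two choices of $u_0$, and \eqref{eq:linear} yields the estimate. Finally, replacing $c$ by $c-\alpha^0\oplus\beta^0$ moves the initial potentials to zero without changing the plans or $D$.
\end{proof}

\begin{remark}
  For gradient descent, Theorems~\ref{thm:main} and~\ref{thm:cube} match up to a constant, both in terms of $D$ and in terms of the data as in Example~\ref{ex:data}. For the fixed point and cyclic projection methods a gap between $(\log k)^{1/2}$ and $(\log k)^{3/2}$ remains, and we do not know the correct power.
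\end{remark}

\subsection{Lower Bound for Nesterov's Method}\label{sec:nesterov}

With the map $T$ of \eqref{eq:GD} and $u_{-1}:=u_0$, Algorithm~4 of~\cite{lm19} reads
\begin{equation}\tag{NG}\label{eq:NG}
  \bar u_k=u_k+\frac k{k+3}(u_k-u_{k-1}),\qquad u_{k+1}=T\bar u_k .
\end{equation}
As in~\cite{lm19}, the plan in step $k$, and hence $e_i^k$, is computed from $\bar u_k$. Momentum lets errors travel like waves. We use a tree to focus such a wave on a single row, which then activates a fixed fraction of its entries in one step.

\begin{theorem}\label{thm:nesterov}
  For infinitely many $k$ there are a discrete problem with $1/2\leq\mu_i\leq2$ and initial potentials with $D=1$ such that \eqref{eq:NG} satisfies
  \[
    \norm{e_1^k}_\infty\geq\frac\kappa\gamma\,\frac1{(\log k)^6}.
  \]
  In these problems the maximal error is at most $CN^{-1/2}$ initially and at least $\kappa N^{1/2}(\log N)^{-6}$ in step $k$.
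\end{theorem}

The proof uses the normalized Jacobi polynomials $q_k:=P_k^{(1,1)}/(k+1)$, whose connection with Nesterov's method on quadratic functions is known from~\cite{kindermann}. They satisfy $q_0=1$, $|q_k|\leq1$ on $[-1,1]$ and
\begin{equation}\label{eq:recurrence}
  (k+3)q_{k+1}(x)=(2k+3)xq_k(x)-kq_{k-1}(x).
\end{equation}
Moreover, uniformly for $1/k\leq\varphi\leq\pi/2$,
\begin{equation}\label{eq:szego}
  q_k(\cos\varphi)=\frac{\sqrt{8/\pi}}{(k+1)\sqrt k\,(\sin\varphi)^{3/2}}\Big(\cos\big((k+\tfrac32)\varphi-\tfrac{3\pi}4\big)+O\Big(\frac1{k\sin\varphi}\Big)\Big),
\end{equation}
see~\cite[(4.5.1), Theorems~7.32.1 and~8.21.13]{szego}.

\begin{proof}[Proof of Theorem~\ref{thm:nesterov}]
  Let $s$ be a large odd integer. Take the complete binary tree of depth $s$, which has $N=2^{s+1}-1$ vertices, and put the vertices of even depth into $\Omega_1$ and the others into $\Omega_2$. The root $o$ lies in $\Omega_1$ and the $2^s$ leaves lie in $\Omega_2$. To make both classes of size $N$, add a second copy of the tree with the opposite assignment. All iterates will vanish on this copy. Let $R:=2\cdot2^{s/2}$ and $\tau:=1/(2N)$. Then $\gamma$ is of order $N^{-1/2}$, and $\mu_i$ equals the degree times $N/(2N-2)$, which lies in $[1/2,2]$. Let $u_0$ be the indicator function of the leaves of the first tree.

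  \emph{Step 1: The iteration is linear.} By \eqref{eq:recurrence}, the iteration \eqref{eq:NG} with $\id-\tau\Delta$ in place of $T$ produces $\bar u_k=p_k(\tau\Delta)u_0$. Here $p_k$ is the polynomial of degree at most $k$ with
  \[
    p_k(1-x^2)=x^{k-1}q_{k+1}(x).
  \]
  In particular, $p_k(0)=1$ and $|p_k|\leq1$ on $[0,1]$. So the Euclidean norm of $\bar u_k$ is at most $2^{s/2}=R/2$, and by \eqref{eq:linear} these are the true iterates. They depend only on the depth, and therefore their common value on the leaves has modulus at most one.

  \emph{Step 2: The value at the root becomes large.} On functions of the depth $l\in\{0,\dots,s\}$ the Laplacian acts as $3f(l)-f(l-1)-2f(l+1)$, with the conventions $f(-1)=f(0)$ and $f(s+1)=f(s)$. Its eigenfunctions are the constant, with $\lambda_0=0$, and
  \[
    f_j(l)=2^{-l/2}\big(\sin l\xi_j-\sqrt2\sin(l+1)\xi_j\big),\qquad\lambda_j=3-2\sqrt2\cos\xi_j,\qquad\xi_j=\frac{j\pi}{s+1},
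  \]
  for $j=1,\dots,s$. Let $a_j$ be the value at $o$ of the orthogonal projection of $u_0$ onto the $j$-th eigenfunction. Then
  \begin{equation}\label{eq:root}
    \bar u_k(o)=\sum_{j=0}^sa_jp_k(\tau\lambda_j),\qquad\sum_{j=0}^sa_j=0,\qquad\sum_{j=0}^s|a_j|\leq2^{s/2},\qquad|a_0|\leq1,
  \end{equation}
  where the third relation follows from the Cauchy--Schwarz inequality. For $j_*:=(s+1)/2$ we have $\lambda_{j_*}=3$, $|f_{j_*}(0)|=\sqrt2$ and $|f_{j_*}(s)|=2^{-s/2}$, and the squared Euclidean norm of $f_{j_*}$ on the tree is $3(s+1)/2$. Thus $|a_{j_*}|\geq\kappa2^{s/2}/s$. All other $\lambda_j$ have distance at least $\kappa/s$ from $3$.

  Let $t:=C_2s^2$ with an absolute constant $C_2$, let $K:=\lceil t/\sqrt\tau\rceil$, and put $\varphi_j:=\arcsin\sqrt{\tau\lambda_j}$. For $K\leq k<2K$, $j\geq1$ and large $s$ we have $k\sin\varphi_j\geq\kappa t$ and $(\cos\varphi_j)^{k-2}=1+O(1/t)$. With $w_k:=\sqrt{\pi k/8}\,(k+1)\tau^{3/4}\leq Ct^{3/2}$, formula \eqref{eq:szego} gives
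  \[
    w_k\big(\bar u_{k-1}(o)-a_0\big)=\sum_{j=1}^sa_j\lambda_j^{-3/4}\cos\big((k+\tfrac32)\varphi_j-\tfrac{3\pi}4\big)+O\big(2^{s/2}/t\big).
  \]
  Multiply this by $\ee^{-\ii k\varphi_{j_*}}$ and average over $K\leq k<2K$. All nonzero frequencies $\pm\varphi_j-\varphi_{j_*}$ have modulus between $\kappa\sqrt\tau/s$ and $\pi$, so the corresponding exponentials have averages of size $O(s/t)$. The modulus of the whole average is therefore at least $2^{s/2}(\kappa/s-Cs/t)$. We fix $C_2$ so that the second term is at most half of the first, and conclude that $|\bar u_k(o)-a_0|\geq\kappa2^{s/2}s^{-4}$ for some $k<2K$.

  Let $z_k$ be the value of $\bar u_k$ at the root minus its value on the leaves. After replacing $u_0$ by $-u_0$ if necessary, we have shown that
  \[
    \max_{k<2K}z_k\geq A:=\kappa_02^{s/2}s^{-4}
  \]
  with an absolute constant $\kappa_0>0$.

  \emph{Step 3: Activating the row of the root.} The running maximum of $A/2,z_0,z_1,\dots$ rises from $A/2$ to at least $A$ in fewer than $2K$ steps, and $|z_0|=1$. So there is $1\leq k<2K$ with
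  \[
    z_k\geq h+\frac A{4K},\qquad\text{where }h:=\max\{A/2,z_0,\dots,z_{k-1}\}.
  \]
  Now change the cost between the root and each leaf of the first tree to $h$. Since $h>0$, the function $u^*=0$ is still a solution for the same marginals. Since $z_j\leq h$ for $j<k$, the plans in the steps before $k$ are unchanged, and so are $\bar u_0,\dots,\bar u_k$. In step $k$, however,
  \[
    -\gamma e_1^k(o)=\frac{\Delta\bar u_k(o)+2^s(z_k-h)}N\geq\frac A{8K}-\frac{4\cdot2^{s/2}}N\geq\kappa s^{-6}.
  \]
  It remains to see that $k$ is large. Markov's inequality for polynomials gives $|p_k'|\leq2k^2$ on $[0,1]$. As $\lambda_j\leq6$, \eqref{eq:root} implies $A/2-1\leq\bar u_k(o)\leq12k^2\tau2^{s/2}$. Hence $k^2\geq\kappa Ns^{-4}$ and $\log k\geq\kappa s$, which proves the first claim. The second follows from $|\Delta u_0|\leq2$, \eqref{eq:linear} and the size of $\gamma$.
\end{proof}

\begin{remark}
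  Theorem~\ref{thm:nesterov} rules out every mesh-independent estimate $\norm{e_1^k}_\infty\leq CD/(\gamma k^a)$ with $a>0$ for \eqref{eq:NG}. It does not conflict with the $O(k^{-2})$ rate for the dual objective, since the large error sits in a single row. In the example $\norm c_\infty/D$ is of order $\sqrt N$, so it describes a warm start and does not exclude estimates with $\norm c_\infty$ in place of $D$. For \eqref{eq:GD} with $\theta_1=\theta_2$, by contrast, the maximal error never increases, because $r_{k+1}=Pr_k$ with an averaging operator $P$.
\end{remark}

\end{document}
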